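# The Limits of Faithful Reasoning with Weighted Reshuffled Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

ReshufflE is a region-based knowledge graph embedding model designed to capture sets of closed path rules. Its theory uses 0/1 matrices and only reaches rule bases with regular languages, whereas its implementation learns non-negative real weights. Such weights can compare unbounded counts, so they might be expected to capture more. We prove two lower bounds, neither of which assumes a margin. First, in the absence of self-loops and inverse triples, every finite rule base that is faithfully captured with non-negative weights is regular. For softmax weights, it suffices that the captured closed path rules are exactly the entailed ones. Second, with self-loops and inverse triples, a deterministic or unambiguous rule base can be faithfully captured with non-negative weights iff it is regular. We also construct examples which mark the limits of these results. In particular, one negative weight is enough to faithfully capture a deterministic, non-regular rule base.

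## 1 Introduction

Region-based embeddings of knowledge graphs (KGs) represent entities as vectors and relations as sets of pairs of vectors (Gutiérrez-Basulto and Schockaert 2018). A rule then corresponds to an inclusion between regions, and we can ask which rule bases a model can represent without unwanted consequences. ReshufflE (Pavlović, Sallinger and Schockaert 2025; henceforth PSS) represents a relation $r$ by the constraint $B_rx\le y$. When $B_r$ is a 0/1 matrix with at most one 1 per row, the model can be described by a finite *rule graph*. PSS construct rule graphs for acyclic and left-regular rule bases. They also prove that a rule graph can only exist if the bodies of the entailed rules form regular languages.

This last result does not apply to the weights that are learned in practice. PSS obtain the rows of $B_r$ from a softmax, and they also test unnormalised non-negative weights. Such matrices have infinitely many distinct products, and two dimensions already suffice to capture a non-regular set of rules (Example 1). It is thus natural to ask whether real weights can improve on the positive results of PSS.

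Our main result is that the relaxation alone cannot. Without self-loops and inverse triples, a finite rule base that is faithfully captured with non-negative weights must be regular (Proposition 2). The dimension is arbitrary, the weights may be irrational, and the non-entailed rules may fail by arbitrarily small amounts. Intuitively, although a model can count, it cannot certify its counting by finitely many inequalities between its own matrices.

We then turn to the full architecture, with self-loops and inverse triples. We show that a faithful model with non-negative weights cannot keep the two sides of a recursion in step (Proposition 3). For deterministic and for unambiguous rule bases, this gives an exact characterisation (Proposition 5). The remaining rule bases are left open, and we give an example showing that the argument behind our main result fails once self-loops are added (Proposition 7).

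## 2 Related Work

**Region-based Models.** Gutiérrez-Basulto and Schockaert (2018) represent quasi-chained rules by convex regions, in a dimension which depends on the KG. Later models use simpler regions, such as boxes (Abboud et al. 2020), parallelograms (Pavlović and Sallinger 2023) and octagons (Charpenay and Schockaert 2024). Limitations of convex coordinate-wise models are studied in (ICML 2026), but the models considered here are not coordinate-wise. Our notion of exact capture follows Charpenay and Schockaert, and our notion of faithfulness follows PSS. The closest earlier result is Proposition 5 of PSS, whose proof reads a rule graph as a finite automaton and is therefore specific to 0/1 matrices.

**Automata and Semigroups.** A softmax model is essentially a probabilistic automaton. Rabin (1963) showed that such automata can accept non-regular languages, and that an isolated cut-point forces regularity. In our main result, finiteness of the rule base takes the place of isolation. The induction on ideals in its proof is adapted from the theory of factorisation forests (Simon 1990), which Fijalkow et al. (2015) applied to the supports of stochastic matrices. Pumping the two sides of a recursion independently is a classical route to regularity (Ehrenfeucht and Rozenberg 1985). We also rely on a theorem of Jančar and Šíma (2021) about deterministic context-free languages.

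## 3 Problem Setting

**Preliminaries.** Let $\mathcal R$ be a finite set of relations. For a non-empty word $w=r_1\cdots r_p$, we write $w\to r$ for the closed path rule
$$r_1(X_1,X_2)\wedge\dots\wedge r_p(X_p,X_{p+1})\to r(X_1,X_{p+1}).$$
A *rule base* $\mathcal P$ is a finite set of such rules. Let $L_r$ be the set of words $w$ such that $\mathcal P$ entails $w\to r$. These are the yields of the derivation trees with root $r$, where each inner node and its children form a rule of $\mathcal P$. In particular, $r\in L_r$. We call $\mathcal P$:

- *regular* if every $L_r$ is regular;
- *deterministic* if every $L_r$ is a deterministic context-free language;
- *unambiguous* if every $w\in L_r$ has only one derivation tree with root $r$.

A KG $\mathcal G$ is a finite set of triples over $\mathcal R$, together with a self-loop $(e,\mathit{eq},e)$ for every entity $e$. The symbol $\mathit{eq}\notin\mathcal R$ has no other use. We have $\mathcal P\cup\mathcal G\models(e,r,f)$ iff some path from $e$ to $f$ has its label in $L_r$.

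**Weighted Models.** Entities are represented by non-negative vectors, as they are in the GNN of PSS. Inequalities between vectors or matrices are entrywise.

**Definition 1.** A *weighted model* consists of non-negative $\ell\times\ell$ matrices $B_{\mathit{eq}}$ and $B_r,B_r^{\mathrm{inv}}$ for $r\in\mathcal R$. A vector $x\ge0$ is *admissible* if $B_{\mathit{eq}}x\le x$. The region of $r$ is
$$\eta(r)=\{(x,y)\mid x,y\text{ admissible},\ B_rx\le y,\ B_r^{\mathrm{inv}}y\le x\}.$$
The model is *normalised* if all row sums are at most 1, and *binary* if moreover all entries are 0 or 1. It is *plain* if $B_{\mathit{eq}}$ and all $B_r^{\mathrm{inv}}$ are zero.

The matrices $B_{\mathit{eq}}$ and $B_r^{\mathrm{inv}}$ account for self-loops and inverse triples. Rule graphs give binary models, the softmax parameterisation and its limits give normalised models, and the ablation ReshufflE² gives general weighted models. PSS impose the same constraints on $k$ independent columns. This does not affect the notions below, so we take $k=1$.

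**Capturing Rule Bases.** We distinguish two requirements.

**Definition 2.** A model *captures* $r_1\cdots r_p\to r$ if $(x_0,x_p)\in\eta(r)$ whenever $(x_{i-1},x_i)\in\eta(r_i)$ for all $i$. It *exactly captures* $\mathcal P$ if the closed path rules it captures are precisely those entailed by $\mathcal P$.

An *entity embedding* $\tau$ maps entities to admissible vectors. It captures $(e,r,f)$ if $(\tau(e),\tau(f))\in\eta(r)$.

**Definition 3.** A model *faithfully captures* $\mathcal P$ if for every KG $\mathcal G$ and every triple $(e,r,f)$ with $r\in\mathcal R$, we have $\mathcal P\cup\mathcal G\models(e,r,f)$ iff every entity embedding that captures $\mathcal G$ also captures $(e,r,f)$.

Faithful capture implies exact capture, as we see by taking $\mathcal G$ to be a path. A model that captures the rules of $\mathcal P$ also captures all entailed rules, and satisfies the "only if" part of Definition 3.

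## 4 Plain Models

Write $B_w=B_{r_p}\cdots B_{r_1}$ for $w=r_1\cdots r_p$, and let $B_\varepsilon$ be the identity. A plain model captures $w\to r$ iff $B_r\le B_w$. The following example shows that this condition can involve counting.

**Example 1.** Consider the plain normalised model
$$B_a=\begin{pmatrix}1&0\\ \frac12&\frac12\end{pmatrix},\qquad B_b=\begin{pmatrix}\frac12&0\\0&1\end{pmatrix},\qquad B_r=\begin{pmatrix}0&0\\ \frac12&0\end{pmatrix}.$$
For $w=a^nb^ma$, the lower left entry of $B_w$ is $\frac12(1+2^{-m}-2^{-n})$. Hence $a^nb^ma\to r$ is captured iff $n\ge m$. The other rules of this form fail by amounts that can be arbitrarily small.

The language $\{a^nb^ma\mid n\ge m\}$ is context-free. We might therefore try to add relations for the non-terminals of a grammar, and obtain a model which exactly captures a finite rule base. The next result implies that this is impossible, regardless of how many relations and dimensions are added.

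**Proposition 1.** *Suppose a plain normalised model captures every rule of a rule base $\mathcal P$, and let $r\in\mathcal R$. The pairs $(u,v)$ with $uv\in L_r$ can be coloured with finitely many colours, such that the model captures $uv'\to r$ whenever $(u,v)$ and $(u',v')$ have the same colour.*

*Proof (Sketch).* A branch of a derivation tree yields an inequality $B_r\le UB_sV$. We show that the pairs $(U,V)$ are covered by finitely many products of polytopes on which this inequality holds. Entries with zero slack are controlled by the finite symmetry group of a polytope, and entries with large slack by compactness. To deal with small positive slack, we cut the branch into segments in which it does not occur. We then replace these segments by vertices of the covering polytopes, and proceed by induction on a finite semigroup. The full proof is in Appendix A. ∎

This leads to our main result.

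**Proposition 2.** *A rule base $\mathcal P$ is regular in each of the following cases:*

1. *$\mathcal P$ is exactly captured by a plain normalised model;*
2. *$\mathcal P$ is faithfully captured by a plain weighted model.*

In the first case, the bound on the row sums cannot be replaced by any larger number.

**Example 2.** Let $\mathcal P=\{ara\to r\}$, the rule base which PSS use to show that rule graphs need not exist. For $\lambda>1$, consider the plain model with
$$B_a=\mathrm{diag}(\lambda,\lambda^{-1},\lambda^{-1},\lambda),\qquad B_rx=(0,x_1,0,x_3).$$
We have $B_r\le B_w$ iff $w=a^nra^m$ with $\lambda^{n-m}\ge1$ and $\lambda^{m-n}\ge1$, that is, with $n=m$. Moreover, $B_a\le B_w$ iff $w=a$. The model thus exactly captures $\mathcal P$.

## 5 Self-Loops and Inverse Triples

Self-loops and inverse triples allow a coordinate to have several lower bounds, so the behaviour of a path is no longer described by a matrix product. Nevertheless, recursion remains severely restricted.

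**Proposition 3.** *Suppose a weighted model faithfully captures $\mathcal P$, and let $urv\in L_r$. There is some $p\ge1$ such that $u^{pn}rv^{pm}\in L_r$ for all $n,m\ge1$.*

**Example 3.** For $\mathcal P=\{ar\to r,\ arb\to r\}$ we have $L_r=\{a^nrb^m\mid n\ge m\}$. Since $a^prb^{2p}\notin L_r$, no weighted model faithfully captures $\mathcal P$.

In the other direction, real weights are never needed for regular rule bases. This follows from a routine quotient construction, in the spirit of the automata used for regular grammar logics (Demri and de Nivelle 2005). We include it to keep the paper self-contained.

**Proposition 4.** *Every regular rule base is faithfully captured by a binary model with all $B_r^{\mathrm{inv}}=0$.*

In particular, the rule bases of Proposition 2 can all be handled by 0/1 matrices and self-loops. For the full architecture, we obtain the following characterisation.

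**Proposition 5.** *Let $\mathcal P$ be deterministic or unambiguous. The following are equivalent:*

1. *$\mathcal P$ is faithfully captured by a weighted model;*
2. *$\mathcal P$ is regular;*
3. *$\mathcal P$ is faithfully captured by a binary model.*

The proofs for this section are in Appendix B.

## 6 Beyond Finite Automata

We now give two constructions, both verified in Appendix C. The first shows that Propositions 3 and 5 depend on the signs of the weights. They are not consequences of the regions being convex or polyhedral.

**Proposition 6.** *If one matrix entry in Definition 1 is allowed to be negative, then the non-regular rule base of Example 3 can be faithfully captured with $\ell=7$.*

The second shows that Proposition 1 does not extend to models with self-loops. Combining fractional weights with self-loops can avoid wrong inferences that neither feature can avoid alone. Let $\mathcal P^*=\{cr\to r,\ arb\to r\}$ and
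$$u_n=c^{2n-2}a\,c^{2n-4}a\cdots c^2a\,a,\qquad \mathcal N=\{u_nrb^m\to r\mid n\ge1,\ m>2n\}.$$
Since $\mathcal P^*$ entails $u_nrb^m\to r$ iff $m=n$, no rule of $\mathcal N$ is entailed.

**Proposition 7.** *There is a normalised model with $\ell=7$ and all $B_r^{\mathrm{inv}}=0$ which captures the rules of $\mathcal P^*$ and no rule of $\mathcal N$. In contrast, every binary model and every plain normalised model which captures the rules of $\mathcal P^*$ also captures some rule of $\mathcal N$.*

By Proposition 3, this model still does not capture $\mathcal P^*$ faithfully.

## 7 Conclusions

We have studied how much ReshufflE gains from real weights. Without self-loops and inverse triples, non-negative weights can only faithfully capture regular rule bases, although the set of rules captured by such a model need not be regular. With these features, the same limit holds for deterministic and for unambiguous rule bases. In both settings, 0/1 matrices with self-loops already achieve everything that is possible, while a single negative weight can go further.

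It remains open whether Proposition 5 holds for all rule bases. Proposition 7 shows that a proof cannot be obtained by extending Proposition 1 to models with self-loops.

## A Plain Models

We prove Proposition 1 under a slightly weaker assumption. Fix a norm on $\mathbb R^\ell$ whose unit ball is a polytope. Let $\mathbb M$ be the set of non-negative matrices that do not increase this norm. Then $\mathbb M$ is a polytope and is closed under products. We assume that $B_r\in\mathbb M$ for all $r$. For the maximum norm, this says that the model is normalised.

A *step* from $r$ to $s$ is a tuple $\alpha=(r,U,V,s)$ with $U,V\in\mathbb M$ whose *slack* $\Delta(\alpha)=UB_sV-B_r$ is non-negative. Its product with $\beta=(s,U',V',t)$ is $\alpha\beta=(r,UU',V'V,t)$. This is again a step, since
$$\Delta(\alpha\beta)=\Delta(\alpha)+U\Delta(\beta)V.\tag{1}$$
For a set $A$ of steps, $A^*$ denotes the set of all products of its members, including the empty products $(r,I,I,r)$.

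A *rectangle* is a set of steps of the form $\{r\}\times\mathcal U\times\mathcal V\times\{s\}$, where $\mathcal U,\mathcal V\subseteq\mathbb M$ are polytopes. Its *corners* are the steps in which both matrices are vertices. A set of steps is *tame* if finitely many rectangles cover it. We repeatedly use two facts.

- **(F1)** If an equation or inequality that is affine in each of $U$ and $V$ holds on $X\times Y$, then it holds on $\operatorname{conv}X\times\operatorname{conv}Y$.
- **(F2)** Products of matrices from given polytopes are convex combinations of products of their vertices.

It follows that the products of steps from two tame sets form a tame set.

**Lemma 1.** *Let $A$ be a finite set of steps, and fix relations $r,s$ and indices $i,j$. Consider the pairs $(U,V)$ for which $\alpha=(r,U,V,s)\in A^*$ and $\Delta(\alpha)_{ij}=0$. They are covered by finitely many products of polytopes $\mathcal U\times\mathcal V\subseteq\mathbb M^2$ on which $(UB_sV)_{ij}=(B_r)_{ij}$.*

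*Proof.* A *position* is a triple $(q,S,T)$ with $q\in\mathcal R$ and $S,T\subseteq\{1,\dots,\ell\}$. Call $(U,V)\in\mathbb M^2$ *tight* from $(q,S,T)$ to $(q',S',T')$ if:

- the rows of $U$ indexed by $S$ are supported in $S'$;
- the columns of $V$ indexed by $T$ are supported in $T'$;
- $UB_{q'}V$ and $B_q$ agree on $S\times T$.

Tight pairs compose in the same way as steps, and (F1) applies to these conditions.

*Loops.* We first cover the tight pairs from a position $(q,S,T)$ to itself. If $S$ or $T$ is empty, they already form a product of polytopes. Otherwise, let $\bar U,\bar B,\bar V$ be the $S\times S$, $S\times T$ and $T\times T$ submatrices of $U,B_q,V$. Then $\bar B=\bar U\bar B\bar V$.

The column space $E$ of $\bar B$ satisfies $E\subseteq\bar UE$, so $\bar U$ restricts to a bijection $\varphi$ of $E$. We have $\varphi^{-n}\bar B=\bar B\bar V^n$. This is bounded in $n$, because $\bar V^n$ is a submatrix of $V^n$. Furthermore, $(Ux)_S=\bar Ux_S$. Hence $\bar U$ does not increase the norm on $\mathbb R^S$ whose unit ball is the projection of the original one.

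All integer powers of $\varphi$ are therefore bounded, so some sequence of positive powers converges to the identity. For $x\in E$, this gives $\|x\|\le\|\varphi x\|\le\|x\|$. Thus $\varphi$ permutes the vertices of the unit ball of $E$, which is a polytope. Consequently, $G=\bar U\bar B$ takes only finitely many values. For each value, the support conditions and the equations $\bar U\bar B=G$ and $G\bar V=\bar B$ define a product of polytopes consisting of tight pairs.

*General products.* Let $\alpha=\alpha_1\cdots\alpha_n$ with $\alpha_t=(q_{t-1},U_t,V_t,q_t)\in A$ and $\Delta(\alpha)_{ij}=0$. Let $S_t$ be the support of row $i$ of $U_1\cdots U_t$, and let $T_t$ be the support of column $j$ of $V_t\cdots V_1$. By (1) and non-negativity, $\Delta(\alpha_t)$ vanishes on $S_{t-1}\times T_{t-1}$. So $(U_t,V_t)$ is tight from $(q_{t-1},S_{t-1},T_{t-1})$ to $(q_t,S_t,T_t)$.

Starting at $(r,\{i\},\{j\})$, jump to the last visit of the current position, take one further step, and repeat. This writes $\alpha$ as an alternating product of tight loops and members of $A$, with at most one loop per position. There are finitely many choices for the positions, the members of $A$, and the polytopes covering the loops. By (F1) and (F2), each choice is covered by one product of polytopes consisting of tight pairs. ∎

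The next lemma is the core of the argument.

**Lemma 2.** *If $A$ is a finite set of steps, then $A^*$ is tame.*

*Proof.* The *type* $[\alpha]$ of $\alpha=(r,U,V,s)$ consists of $r$, $s$ and the supports of $U$, $V$ and $\Delta(\alpha)$. By (1) and non-negativity, $[\alpha\beta]$ only depends on $[\alpha]$ and $[\beta]$. The types of all steps thus form a finite monoid, once we add an identity and a zero for undefined products. This monoid does not depend on $A$.

Let $h(\alpha)$ be the size of the two-sided ideal generated by $[\alpha]$. Then $h(\alpha\beta)\le\min(h(\alpha),h(\beta))$. We also have the standard stability property:
$$h(\alpha\beta)=h(\alpha)\quad\Longrightarrow\quad[\alpha]=[\alpha\beta]z\text{ for some }z.\tag{2}$$
Indeed, the two ideals coincide, so $[\alpha]=x[\alpha][\beta]y$ for some $x,y$. Hence $[\alpha]=x^n[\alpha]([\beta]y)^n$ for all $n$. Choosing $n\ge1$ with $([\beta]y)^n$ idempotent gives $[\alpha]=[\alpha]([\beta]y)^n$.

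We use induction on $H=\max_{\alpha\in A}h(\alpha)$, with $H=0$ in the trivial case $A=\emptyset$. Call a product $\alpha_1\cdots\alpha_n$ of members of $A$ *smooth* if $h(\alpha_t\alpha_{t+1})=H$ for all $t<n$. This includes the products of length 0 and 1.

*The smooth products are tame.* Let $\sigma=\alpha_1\cdots\alpha_n$ be smooth, with $n\ge1$. By (2), we have $[\alpha_t]=[\alpha_t\alpha_{t+1}]z_t$ for $t<n$, and therefore
$$[\alpha_1]=[\sigma]z_{n-1}\cdots z_1.$$
By (1), multiplying by a step on the right can only increase the slack. Hence $\Delta(\sigma)$ and $\Delta(\alpha_1)$ have the same support, and $\Delta(\sigma)\ge\Delta(\alpha_1)$. Since $A$ is finite, there is some $\delta>0$ such that every slack entry of every smooth product is either 0 or at least $\delta$.

Fix $r,s,i,j$. Lemma 1 covers the smooth products with slack 0 at $(i,j)$. The others lie in the compact subset of $\mathbb M^2$ where $(UB_sV-B_r)_{ij}\ge\delta$. This subset is covered by finitely many products of small polytopes on which that entry is non-negative. Intersecting these covers over all $(i,j)$ gives finitely many rectangles that cover the smooth products. We fix such rectangles.

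*The inductive step.* Let $A'$ consist of all products $\gamma\alpha\beta$, where $\gamma$ is a corner of one of the fixed rectangles and $\alpha,\beta\in A$ satisfy $h(\alpha\beta)<H$. The set $A'$ is finite, and $h<H$ on $A'$. By induction, $(A')^*$ is tame.

Scanning from left to right, we can write any member of $A^*$ as
$$\sigma_1\alpha_1\beta_1\cdots\sigma_n\alpha_n\beta_n\,\sigma_{n+1},$$
where each $\sigma_t$ is smooth, $\alpha_t,\beta_t\in A$ and $h(\alpha_t\beta_t)<H$. As products of tame sets are tame, we may omit $\sigma_{n+1}$. Let $(r,U,V,s)$ be the remaining product, and choose one of the fixed rectangles around each $\sigma_t$.

By (F2), $U$ is a convex combination of matrices $U_a$, where $a$ ranges over the ways of replacing the first matrix of each $\sigma_t$ by a vertex of its polytope. Likewise, $V$ is a convex combination of matrices $V_b$. The choices $a$ and $b$ are independent, so $(r,U_a,V_b,s)\in(A')^*$ for *all* $a$ and $b$.

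Let $\mathcal U_c\times\mathcal V_c$ be the finitely many rectangles from $r$ to $s$ in a fixed cover of $(A')^*$. Define
$$\mathcal U(a)=\bigcap\{\mathcal U_c\mid U_a\in\mathcal U_c\},\qquad \mathcal V(b)=\bigcap\{\mathcal V_c\mid V_b\in\mathcal V_c\}.$$
For all $a$ and $b$, some $\mathcal U_c\times\mathcal V_c$ contains $(U_a,V_b)$, and hence contains $\mathcal U(a)\times\mathcal V(b)$. By (F1), the polytopes $\operatorname{conv}\bigcup_a\mathcal U(a)$ and $\operatorname{conv}\bigcup_b\mathcal V(b)$ define a rectangle, which contains $(r,U,V,s)$. Only finitely many rectangles can be formed from the $\mathcal U_c$ and $\mathcal V_c$ in this way. ∎

**Proof of Proposition 1.** For every rule of $\mathcal P$ and every way of writing it as $usv\to q$ with $s\in\mathcal R$, let $A$ contain the step $(q,B_v,B_u,s)$. Fix a finite cover of $A^*$ by rectangles.

The pairs $(u,\varepsilon)$ receive a colour of their own. For a pair $(u,sv)$ with $usv\in L_r$, take a derivation tree and follow the branch from its root to the displayed leaf $s$. This gives a step $(r,U,V,s)\in A^*$. The subtrees beside the branch represent entailed rules, which are captured. Hence $V\le B_u$ and $U\le B_v$. We colour $(u,sv)$ by a rectangle that contains this step.

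If $(u',sv')$ has the same colour and its step is $(r,U',V',s)$, then
$$B_{usv'}=B_{v'}B_sB_u\ge U'B_sV\ge B_r.$$
So $usv'\to r$ is captured. ∎

**Proof of Proposition 2.** (1) Under exact capture, $uv'\in L_r$ whenever $(u,v)$ and $(u',v')$ have the same colour. The quotient $\{v\mid uv\in L_r\}$ is then determined by the set of colours of the pairs with first component $u$. There are thus finitely many quotients, and $L_r$ is regular by the Myhill–Nerode theorem. This argument applies to any norm whose unit ball is a polytope.

(2) The vectors $t\ge0$ with $B_at\le t$ for all $a\in\mathcal R$ are closed under addition. Let $o$ be such a vector with largest support $I$. Let $J$ be the set of indices $j$ such that column $j$ of every $B_a$ is supported in $I$. Then $I\subseteq J$, and taking $J\times J$ submatrices commutes with products of the $B_a$.

We claim that these submatrices exactly capture $\mathcal P$. They clearly capture all entailed rules. Let $w\notin L_r$ be non-empty. Take a path labelled $w$ from $e$ to $f$, and add an entity $\top$ with the triples $(e,a,\top)$ and $(\top,a,\top)$ for all $a$. The triple $(e,r,f)$ is not entailed, so some $\tau$ captures this KG but not this triple. Then $B_r\tau(e)\not\le B_w\tau(e)$. The vector $\tau(\top)$ is supported in $I$, so $\tau(e)$ is supported in $J$. Hence $B_r\le B_w$ fails at an entry of $J\times J$, which proves the claim.

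If $I=\emptyset$, this shows that every rule is entailed, and $\mathcal P$ is regular. Otherwise, define a norm on $\mathbb R^J$ by
$$\|x\|=\max_{i\in I}\frac{|x_i|}{o_i}+C\sum_{j\in J\setminus I}|x_j|,$$
where $C>0$ is at least $(B_a)_{ij}/o_i$ for all $a$, $i\in I$ and $j\in J$. Its unit ball is a polytope, and none of the submatrices increases it. The argument for (1) now applies. ∎

## B Self-Loops and Inverse Triples

A *max-map* is a map on $\mathbb R^d_{\ge0}$ in which each coordinate is a maximum of finitely many linear forms, each with non-negative coefficients of sum at most 1. Max-maps are monotone and closed under composition, which we write as juxtaposition.

We use the following consequence of the minimax theorem. If a linear form is bounded on $\mathbb R^d_{\ge0}$ by a maximum of finitely many linear forms, then it is bounded there by a convex combination of them.

**Lemma 3.** *Let $R,U,V$ be max-maps with $R\le VRU$. There is some $p\ge1$ such that $R\le V^{pm}RU^{pn}$ for all $n,m\ge1$.*

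*Proof.* *Linearising $V$.* List the forms of $R$ as the rows $C_q$ of a matrix $C$, where row $q$ belongs to coordinate $i(q)$. Coordinate $i(q)$ of $VRU$ is a maximum of forms $\pi CT$. Here $T$ selects a form of $U$ for each coordinate, and $\pi$ combines a form for coordinate $i(q)$ of $V$ with a choice of one row of $C$ for each coordinate.

Some convex combination of these forms dominates $C_q$. Let $P_q$ be the corresponding combination of the vectors $\pi$. The matrix $P$ with rows $P_q$ is substochastic, and for $x\ge0$ and $m\ge1$ it satisfies
$$Cx\le PC\,U(x),\qquad (P^mCx)_q\le(V^mR(x))_{i(q)}.\tag{3}$$

These inequalities are preserved if we replace $P,U,V$ by their $k$-th powers. We may therefore assume that all positive powers of $P$ have the same support. Each non-zero irreducible diagonal block of $P$ is then positive, so $P^m$ converges to a matrix $P^\infty$.

Fix a row $\mu$ of $P$. It suffices to show that, for all sufficiently large $n$ and $m$,
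$$\mu Cx\le\mu P^mC\,U^n(x)\quad\text{for all }x\ge0.\tag{4}$$
Indeed, for $\mu=P_q$, (3) and (4) give $C_qx\le\mu C\,U(x)\le(V^{m+1}RU^{n+1}(x))_{i(q)}$.

We may assume $\mu\ne0$. Let $Q$ be the support of $\mu$, which is also the support of every $\mu P^t$. From now on, we restrict $C$ and $P$ to the indices in $Q$.

*Restricting $U$.* Applying the minimax theorem to the first inequality of (3), we find for each $q\in Q$ a substochastic matrix $T_q$ with $C_q\le(PC)_qT_q$ and $T_qx\le U(x)$ for $x\ge0$. For $x\in\mathbb R^d$, define
$$W(x)_j=\max\{(T_qx)_j\mid q\in Q,\ (PC)_{qj}>0\},$$
using the zero form if there is no such $q$. The map $W$ is non-expansive for the maximum norm on all of $\mathbb R^d$. For $x\ge0$ we have $0\le W^n(x)\le U^n(x)$.

Let $g(x)=PC\,W(x)-Cx$. Then
$$g(x)_q=\sum_j(PC)_{qj}\big(W(x)-T_qx\big)_j+\big((PC)_qT_q-C_q\big)x,\tag{5}$$
and every summand is non-negative when $x\ge0$. Put $G(x)=\sum_{t=0}^{d-1}\|g(W^t(x))\|$.

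*A subspace on which $g$ vanishes.* Let $T$ be a matrix which selects one form for each coordinate of $W$. Let $Z_0$ be the subspace of vectors $x$ such that, in each coordinate, all forms of $W$ agree at $x$, and such that $PCTx=Cx$. Let
$$Z=\{x\mid T^tx\in Z_0\text{ for }0\le t<d\}.$$
By the Cayley–Hamilton theorem, $TZ\subseteq Z$. Moreover, $W$ and $T$ agree on $Z$.

Let $x\ge0$. By (5), both $\|W(x)-Tx\|$ and the errors in the equations defining $Z_0$ are $O(\|g(x)\|)$. Hence $\|W^t(x)-T^tx\|=O(G(x))$ for $t<d$, and the errors in the equations defining $Z$ are $O(G(x))$. It follows that
$$\operatorname{dist}(x,Z)=O(G(x)),$$
with a constant that does not depend on $x$.

For $z\in Z$, we have $Cz=P^tCT^tz$ for all $t$. Since $T^tz$ is bounded and $P^{t+1}-P^t\to0$, we get $PCz=Cz$. Therefore $(P^m-P^\infty)CW^n$ vanishes on $Z$. As $W^n$ is non-expansive, there are numbers $\epsilon_N\to0$ such that
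$$|\mu(P^m-P^\infty)C\,W^n(x)|\le\epsilon_NG(x)\quad\text{for all }m\ge N,\ n\ge0,\ x\ge0.\tag{6}$$

*Conclusion.* Because $g\ge0$ and $P^\infty P=P^\infty$, the quantity $\mu P^\infty CW^n(x)$ is non-decreasing in $n$. For $n,m\ge N\ge d$, two applications of (6) give
$$\begin{aligned}\mu P^mC\,W^n(x)&\ge\mu P^\infty C\,W^N(x)-\epsilon_NG(x)\\&\ge\mu P^NC\,W^N(x)-2\epsilon_NG(x)\\&=\mu Cx+\sum_{t=0}^{N-1}\mu P^tg(W^t(x))-2\epsilon_NG(x).\end{aligned}$$
Each $\mu P^t$ is positive on $Q$. The sum is thus at least $cG(x)$, for a constant $c>0$ that is independent of $N$ and $x$. Choosing $N$ with $2\epsilon_N\le c$ proves (4). ∎

**Proof of Proposition 3.** If $u$ or $v$ is empty, the claim follows by iterating $urv\to r$. Assume that both are non-empty.

*Reduction to maps on a cone.* Let $\Theta$ be the set of vectors $t$ with $(t,t)\in\eta(a)$ for all $a\in\mathcal R$. Let $K$ be the set of vectors $x$ for which there are $t,t'\in\Theta$ with $(x,t),(t',x)\in\eta(a)$ for all $a$. Then $K$ is a polyhedral cone containing $\Theta$. Since all weights are non-negative, $K$ is closed under coordinate-wise minima.

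For $w=r_1\cdots r_k$, take a path $e_0,\dots,e_k$ labelled $w$. For each $i$, add entities $\top_i$ and $\bot_i$, each with a loop for every relation, as well as all triples $(e_i,a,\top_i)$ and $(\bot_i,a,e_i)$. This creates no new path from $e_0$ to $e_k$. By faithfulness, $w\in L_r$ iff every sequence $x_0,\dots,x_k\in K$ with $(x_{i-1},x_i)\in\eta(r_i)$ for all $i$ satisfies
$$\text{(i)}\ \ B_rx_0\le x_k\qquad\text{and}\qquad\text{(ii)}\ \ B_r^{\mathrm{inv}}x_k\le x_0.$$
Reversing all triples interchanges (i) and (ii) and leaves $K$ unchanged. It thus suffices to find a suitable $p$ for (i), since we can then take a common multiple of the two values.

For $x\in K$, let $F_a(x)$ be the least $y\in K$ with $B_ax\le y$. It exists because the set of such $y$ is closed, is closed under minima, and contains the vector $t\in\Theta$ that witnesses $x\in K$. From $F_a(x)\le t$, we get $B_a^{\mathrm{inv}}F_a(x)\le B_a^{\mathrm{inv}}t\le x$. Hence $(x,F_a(x))\in\eta(a)$.

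The maps $F_a$ are monotone. Writing $F_w=F_{r_k}\cdots F_{r_1}$, we find that (i) holds for all sequences iff $F_r\le F_w$ on $K$. In particular, $F_r\le F_vF_rF_u$ on $K$.

*Normalisation.* Let $o\in\Theta$ have largest support $I$. Every $F_a$ maps $K$ into $K_0=K\cap\mathbb R^I$. If $I$ is empty, there is nothing to prove. Otherwise, rescale the coordinates so that $o$ equals 1 on $I$.

The definition of $F_a(x)$ makes sense for every $x\in\mathbb R^I_{\ge0}$, because $x\le co$ implies $B_ax\le co\in K$. By linear programming duality, each coordinate of $F_a$ is a maximum of finitely many non-negative linear forms. Since $F_a(o)\le o$, it is a max-map. For the same reason, the map $\mathrm{cl}$ which sends $x$ to the least element of $K$ above $x$ is a max-map.

On $\mathbb R^I_{\ge0}$ we have $F_r\le F_r\,\mathrm{cl}\le F_vF_rF_u\,\mathrm{cl}$. Apply Lemma 3 with $U=F_u\,\mathrm{cl}$, which agrees with $F_u$ on $K_0$. This gives $F_r\le F_v^{pm}F_rF_u^{pn}$ on $K_0$ for all $n,m\ge1$. On $K$, we then have
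$$F_r\le F_v^pF_rF_u^p\le F_v^{p(m+1)}F_rF_u^{p(n+1)}.$$
Thus $2p$ has the required property. ∎

**Proof of Proposition 4.** Let $\mathcal Q$ be the finite set of all left quotients of the languages $L_r$ and of $\{\varepsilon\}$. Each member of $\mathcal Q$ is closed under replacing a letter $s$ by a word from $L_s$.

We use one coordinate for each pair $(Y,X)\in\mathcal Q^2$. The matrix $B_{\mathit{eq}}$ permutes the second component along a single cycle. Admissible vectors thus depend only on the first component, and we view them as functions on $\mathcal Q$. Row $(Y,X)$ of $B_a$ has a 1 in column $(X,X)$ if $aY\subseteq X$, and is zero otherwise. Then $(x,y)\in\eta(a)$ iff $x(X)\le y(Y)$ whenever $aY\subseteq X$.

Let $w=r_1\cdots r_k\in L_r$ and $rY\subseteq X$, so that $wY\subseteq X$. Put $X_i=\{v\mid r_1\cdots r_iv\in X\}$ for $0\le i<k$, and $X_k=Y$. Then $r_iX_i\subseteq X_{i-1}$ for all $i$. Chaining the corresponding inequalities shows that $w\to r$ is captured.

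Now suppose $\mathcal P\cup\mathcal G\not\models(e,r,f)$. Set $\tau(g)(Y)=1$ if some path from $e$ to $g$, possibly empty, has a label $u$ with $uY\subseteq L_r$. Set $\tau(g)(Y)=0$ otherwise. Then $\tau$ captures $\mathcal G$. We have $\tau(e)(L_r)=1$, $\tau(f)(\{\varepsilon\})=0$ and $r\{\varepsilon\}\subseteq L_r$, so $\tau$ does not capture $(e,r,f)$. ∎

**Proof of Proposition 5.** Proposition 4 gives (2)⇒(3), and (3)⇒(1) is trivial. Assume (1).

*Unambiguous rule bases.* Suppose $urv\in L_r$ with $u,v$ non-empty. By Proposition 3, $u^prv^{2p}\in L_r$. Take derivation trees for these two words, and mark the displayed leaf $r$ in each. Substituting either tree at the marked leaf of the other gives a tree for $u^{p+1}rv^{2p+1}$, with the same leaf marked. By unambiguity, the two results coincide.

A marked tree factors uniquely into the levels along its marked branch. Like commuting words, our two trees are therefore powers of a common marked tree. This forces $|u|/|v|=p|u|/(2p|v|)$, a contradiction. The grammar of $\mathcal P$ is thus not self-embedding, and such grammars generate regular languages (Chomsky 1959).

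*Deterministic rule bases.* Suppose $L_r$ is not regular. Jančar and Šíma (2021, Lemma 5 and the remark following it) prove the following for every non-regular deterministic context-free language $L$. There are non-empty words $w_0,y_1,w_1,y_2,w_2$ such that the set
$$D=\{(n,m)\in\mathbb N^2\mid w_0y_1^nw_1y_2^mw_2\in L\}$$
or its complement equals $\{(n,m)\mid n=m\}$ or $\{(n,m)\mid n\le m\}$. We apply this to $L=L_r$.

Consider the automaton which consists of a path spelling $w_0w_1w_2$, with a cycle spelling $y_1$ attached after $w_0$ and a cycle spelling $y_2$ attached after $w_1$. For $(n,m)\in D$, take a derivation tree of the corresponding word, and the run which makes $n$ and $m$ turns around the two cycles. Annotate each node with its relation and with the states at the two ends of its yield.

While the height of the tree is at least the number of possible annotations, some subtree of bounded size contains two nodes on one branch with the same annotation. Remove the part between them. This deletes words $u,v$ of bounded length with $usv\in L_s$, where $s$ is the relation at the two nodes. Each of $u,v$ is empty or makes a whole number of turns around one cycle. The process ends with a tree of bounded size. If $n$ and $m$ are large, each cycle is therefore traversed by some deleted word.

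Only finitely many triples $(u,s,v)$ can arise, so Proposition 3 provides a common $p$ for all of them. Let $k$ bound the number of turns made by a deleted word, and let $M=p\cdot k!$. Note that $M$ does not depend on $(n,m)$.

Every removed part has an annotation that occurs in the original tree. At such a node, we can insert $u^{pi}$ before and $v^{pj}$ after the yield, for any $i,j\ge1$, and remain in $L_r$. Hence, if $(n,m)\in D$ has large coordinates, then $(n+Mi,m+Mj)\in D$ for all sufficiently large $i$ and $j$.

Each of the four possible sets $D$ contains a pair of large multiples of $M$. However, none of them contains all pairs of sufficiently large multiples of $M$. This is a contradiction. ∎

## C Beyond Finite Automata

In both constructions, all $B_r^{\mathrm{inv}}$ are zero.

**Proof of Proposition 6.** Let $B_{\mathit{eq}}$ impose only $x_2\le x_1$, and define
$$\begin{aligned}B_ax&=(2x_1-x_2,\ x_2,\ 0,\ 0,\ 0,\ x_5,\ 0),\\B_rx&=(0,\ 0,\ x_1,\ x_2,\ 0,\ 0,\ 0),\\B_bx&=(0,\ 0,\ \tfrac12(x_3+x_4),\ x_4,\ 0,\ 0,\ x_5).\end{aligned}$$
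At the end of an $ar$-path starting from $x$, the third and fourth coordinates are at least $2x_1-x_2$ and $x_2$. Since $2x_1-x_2\ge x_1$, the rule $ar\to r$ is captured. After a further $b$-edge, they are at least $x_1$ and $x_2$, so $arb\to r$ is captured too.

It remains to refute the non-entailed triples. For a missing triple $(e,a,f)$ or $(e,b,f)$, set $x_5=1$ at $e$, $x_6=1$ at the $a$-successors of $e$, and $x_7=1$ at its $b$-successors. Set all other values to 0. This captures $\mathcal G$ but not the missing triple.

Now suppose $(e,r,f)$ is not entailed. Let $M=2^{N+2}$, where $N$ is the number of entities. If there is an $a$-path from $e$ to $g$, let $n(g)$ be the supremum of the lengths of such paths. Let $m(g)$ be the least length of a $b$-path from $g$ to $f$, or $\infty$ if there is none. Empty paths are allowed in both cases. At entity $g$, set $x_5=x_6=x_7=0$ and
$$(x_1,x_2)=\begin{cases}(0,0)&\text{if }n(g)\text{ is undefined},\\(2^{n(g)+1},0)&\text{if }n(g)<\infty,\\(M,M)&\text{if }n(g)=\infty,\end{cases}\qquad(x_3,x_4)=\begin{cases}(2^{m(g)},0)&\text{if }m(g)<\infty,\\(M,M)&\text{if }m(g)=\infty.\end{cases}$$
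These vectors are admissible, and all finite values of $n$ and $m$ are below $N$. Every triple of $\mathcal G$ is captured:

- For $(g,a,g')$, we have $n(g')\ge n(g)+1$ whenever $n(g)$ is defined.
- For $(g,b,g')$, we have $m(g)\le m(g')+1$.
- For $(g,r,g')$ with $n(g)$ defined and $m(g')$ finite, non-entailment gives $n(g)+1\le m(g')$. The other cases are immediate.

Finally, $x_1\ge2$ at $e$ and $x_3=1$ at $f$, so $(e,r,f)$ is not captured. ∎

**Proof of Proposition 7.** Write $\bar x=\frac14(x_1+x_2+x_3+x_4)$. Let $B_{\mathit{eq}}$ impose only $x_5\le x_6$, and define
$$\begin{aligned}B_cx&=\big(x_1,\ x_2,\ \tfrac{3x_3+x_4}4,\ \tfrac{x_3+3x_4}4,\ 0,\ x_6,\ 0\big),\\B_ax&=\big(x_1,\ x_2,\ \tfrac{x_1+x_3}2,\ \tfrac{x_2+x_3}2,\ \tfrac{x_1+x_2+2x_3+4x_4}8,\ x_6,\ 0\big),\\B_rx&=(0,0,0,0,0,\ x_6,\ \bar x),\\B_bx&=\big(0,0,0,0,0,\ x_6,\ \tfrac{x_6+x_7}2\big).\end{aligned}$$
The sixth coordinate never decreases along an edge. Since $\overline{B_cx}=\bar x$, the rule $cr\to r$ is captured. We also have $\overline{B_ax}+(B_ax)_5=2\bar x$. Every admissible $x'\ge B_ax$ thus satisfies $\overline{x'}+x'_6\ge2\bar x$, so $arb\to r$ is captured.

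To refute the rules of $\mathcal N$, consider vectors of the form
$$(2,\ 0,\ 1+y+g,\ 1+y-g,\ \xi,\ 1,\ 0).$$
The matrix $B_c$ halves $g$, keeps $y$ and sets $\xi=0$. The matrix $B_a$ replaces $(y,g)$ by $(\frac{y+g}2,\frac12)$ and sets $\xi=1+\frac{3y-g}4$. Its result is admissible if $3y\le g$.

Start from the vector $x$ with $y=y_0=\frac12 4^{-n}$, $g=\frac12$ and $\xi=0$. Apply the matrices along $u_nrb^m$. Just before the $t$-th occurrence of $a$, the value of $g$ is $g_t=\frac12 4^{t-n}$. By induction, $y\le g_t/4$ just before this letter and $y\le g_t$ just after it. All vectors along the path are therefore admissible, and $y\le\frac12$ after $u_n$.

At the end of the path, the seventh coordinate is at most $1+\frac14 2^{-m}$. For $m>2n$, this is less than $\bar x=1+\frac14 4^{-n}$. Hence $u_nrb^m\to r$ is not captured.

Now take a plain normalised model which captures the rules of $\mathcal P^*$. By Proposition 1, two of the pairs $(u_nr,b^n)$, with $n$ a power of 3, have the same colour. The model then captures $u_nrb^m\to r$ for some $m\ge3n$.

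Finally, take a binary model which captures the rules of $\mathcal P^*$. The relational powers of $\eta(b)$ are invariant under applying an increasing bijection of $[0,\infty)$ to all coordinates. Only finitely many subsets of $\mathbb R^{2\ell}_{\ge0}$ have this property, so $\eta(b)^n=\eta(b)^{n+k}$ for some $n,k\ge1$. The model captures the entailed rule $u_nrb^n\to r$, and hence captures $u_nrb^{n+jk}\to r$ for every $j\ge0$. For large $j$, this rule belongs to $\mathcal N$. ∎
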